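# Interpolation Thresholds and Multiple Descent in Hierarchical Kernel Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Coherent forecasts of a hierarchical time series can be obtained by reconciling separate fits, or by placing the reconciliation inside an operator-valued kernel. With $p$ lags per series and $T$ observations, the first method has one interpolation threshold, at $p/T=1$. We ask where the second has its thresholds. For diagonal MinT weights, they form a finite subset of $(1/2,1)$ that depends only on the aggregation tree. We compute the exact rank of the lagged design for all $p$ and $T$ and for every process with a density. For i.i.d. Gaussian covariates, which may themselves be coherent, we determine the excess risk up to constants, uniformly in the sampling ratio and the ridge parameter. The ridgeless risk has a pole of integer order at each threshold, and every finite pattern of rational locations and orders occurs for some tree. The order can grow with the depth of the hierarchy, and at the first threshold it also governs the minimax risk.

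## 1. Introduction

In a *hierarchical time series*, the nodes of a tree carry univariate series and each parent is the sum of its children. Forecasts obeying the same identities are called *coherent*. The classical way to produce them is to fit each series separately and then project the results (Hyndman et al., 2011; Wickramasuriya et al., 2019). End-to-end methods fit all series jointly through the projection (Rangapuram et al., 2021). Yang et al. (2026) give a kernel version, *reconciled vector-valued kernel ridge regression* (RVVKRR). In the form they apply to real data, each series has its own covariates and a MinT projection is composed with the kernel.

How long must the series be for this joint fit to be well posed? A separate regression on $p$ lags needs $T\ge p$ observations, and its ridgeless risk peaks at $p/T=1$ (Belkin et al., 2019; Hastie et al., 2022). For $d$ series of which $d_b$ are leaves, counting parameters suggests that RVVKRR has one threshold, at $p/T=d_b/d$. The risk bound of Yang et al. does not reach this regime. It requires a ridge parameter of order at least $\kappa/\sqrt T$, where the kernel bound $\kappa$ grows like $p$.

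In this work, we show that the parameter count is wrong in general, and we find what replaces it. Each tree has thresholds $\gamma_1<\dots<\gamma_J$ with integer orders $\ell_1,\dots,\ell_J$.

- The thresholds are the breakpoints of an exact formula for the rank of the lagged design (Theorem 1).
- We classify the possible thresholds and orders, and find the smallest tree realizing each pattern (Theorem 2).
- For Gaussian covariates with $p/T\to\gamma$ and ridge parameter $\lambda$, the excess risk is of order $\sum_j(|\gamma-\gamma_j|+\lambda^{1/(\ell_j+1)})^{-\ell_j}$ (Theorem 3).
- At $\gamma_1$, the minimax risk under noise variance $\sigma^2$ is of order $\sigma^{2/(\ell_1+1)}$ (Theorem 4).

Multiple descent is known to arise from the distribution of the covariates (Chen et al., 2021; Moisescu-Pareja and Dohmatob, 2026). Closest to our work, Huang et al. (2026) locate peaks through matchings, for designs that reduce to a variance profile. Our peaks are created by the coherence constraint. Each covariate enters several equations, and the lags of different series are linearly dependent, so our design is not given by a variance profile.

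For algebraically independent covariates, our rank formula would follow from matroid union (Edmonds, 1965). The content of Theorem 1 is that it survives both coherence and the Toeplitz structure of lags. The link between chain lengths and spectral exponents at zero is due to Krüger and Renfrew (2021), for variance profiles. Kargin (2026a,b) treats semisimple and two-term Hermitian pencils, and Mai and Speicher (2024) apply operator scaling to such models. We need a rectangular estimate that is uniform in $\gamma$ and $\lambda$, and we prove it directly.

Section 2 recalls the predictor. Section 3 defines the thresholds and gives the finite-sample and combinatorial results. Section 4 contains the risk bounds, and Section 5 gives examples. Proofs are in the appendices.

## 2. Preliminaries

### 2.1 Hierarchical Time Series

A hierarchy is a rooted tree with $d$ nodes, of which $d_b<d$ are leaves. The other nodes form the set $\mathcal A$ of *aggregates*. Each $v\in\mathcal A$ has $k_v\ge2$ children, so no series is listed twice. The *depth* $h$ is the largest number of aggregates on a path from the root to a leaf.

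Let $s_r\in\{0,1\}^{d_b}$ be the indicator of the leaves in the subtree of $r$. The aggregation matrix $S$ has rows $s_r^\top$, and the coherent vectors are those in $\operatorname{im}S$. For a positive definite **diagonal** matrix $W$, the MinT projection is
$$P_W=S(S^\top W^{-1}S)^{-1}S^\top W^{-1}.$$
This covers the OLS and WLS variants.

### 2.2 Coherent Operator-Valued Kernels

An input is $x=(x_1,\dots,x_d)$, where $x_r\in\mathbb R^p$ holds the covariates of series $r$. For a positive definite $d\times d$ matrix $A$, consider
$$\mathcal K(x,x')=P_W\widetilde{\mathcal K}(x,x')P_W^\top,\qquad [\widetilde{\mathcal K}(x,x')]_{rs}=A_{rs}\langle x_r,x'_s\rangle .$$
This is the composed non-separable kernel of Yang et al. (2026), with a linear input kernel and coupling $\rho<1$. Its functions are
$$f_\Theta(x)=S(S^\top W^{-1}S)^{-1}\sum_{r}s_r\langle\beta_r,x_r\rangle,\qquad \beta=W^{-1}A^{1/2}\Theta\in\mathbb R^{d\times p}.\tag{1}$$
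RVVKRR minimizes $T^{-1}\sum_{t}\|f_\Theta(x_t)-y_t\|^2+\lambda\|\Theta\|_F^2$. For $\lambda=0$ we take the least-squares solution of minimum norm. The *design* is the linear map
$$X:\Theta\mapsto T^{-1/2}(f_\Theta(x_t))_{t\le T}\in(\operatorname{im}S)^T .$$
Its rank is the number of degrees of freedom of the ridgeless fit.

## 3. Interpolation Thresholds of RVVKRR

### 3.1 Thresholds and Orders

For $I\subset\mathcal A$, let $N(I)$ consist of the nodes of $I$ and their children. If $I$ has $\operatorname{comp}(I)$ connected components in the tree, then $|N(I)|=\sum_{v\in I}k_v+\operatorname{comp}(I)$. Put
$$\psi_\gamma(I)=|I|-(1-\gamma)|N(I)|,\qquad \nu(\gamma)=\max_{I\subset\mathcal A}\psi_\gamma(I).$$
A set attaining the maximum is *optimal* at $\gamma$.

**Definition.** The *thresholds* $\gamma_1<\dots<\gamma_J$ are the breakpoints of the convex piecewise linear function $\nu$.

Consider the aggregates that lie in some, but not all, optimal sets at $\gamma_j$. For two of them, write $u\preceq v$ if every optimal set containing $v$ contains $u$. The equivalence classes of this preorder are the *cells* of $\gamma_j$. The *order* $\ell_j$ is the largest number of cells in a chain.

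This is an instance of a principal partition (see Fujishige, 2009). Only $\emptyset$ is optimal for $\gamma\le1/2$, since $|N(I)|>2|I|$ for nonempty $I$. Only $\mathcal A$ is optimal for $\gamma\ge1$. The thresholds are therefore rational numbers in $(1/2,1)$.

### 3.2 Lagged Covariates

**Theorem 1 (Exact rank).** Let $p,T\ge1$ and $x_{t,r}=(y_{t-1,r},\dots,y_{t-p,r})$ for $t=1,\dots,T$. Suppose that the series is coherent and that its leaf values at times $1-p,\dots,T-1$ have a joint Lebesgue density. Then, almost surely, for all $W$ and $A$,
$$\operatorname{rank}X=dp-T\,\nu(p/T).$$
In particular, the least-squares coefficients are unique if and only if $p/T\le\gamma_1$. Arbitrary coherent responses can be interpolated if and only if $p/T\ge\gamma_J$.

The proof is in Appendix A.2. It needs neither stationarity nor independence, and $W$ and $A$ may be estimated from the data. One consequence is that $T\ge2p$ observations always identify the coefficients.

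**Remark.** The tree structure is essential. Suppose that all seven nonempty sums of three leaves are included as series. The seven symmetric $3\times3$ matrices $s_rs_r^\top$ are linearly dependent, so the lagged design is singular for every $T$. A generic design is injective once $T\ge7p$.

### 3.3 Classification

The next result, proved in Appendix A.3, describes all the patterns that can occur. Let $\operatorname{den}(\gamma)$ be the denominator of $\gamma$ in lowest terms.

**Theorem 2 (Possible thresholds and orders).**

1. Let $\gamma_1<\dots<\gamma_J$ be rationals in $(1/2,1)$ and $\ell_1,\dots,\ell_J$ positive integers, with $J\ge1$. Some hierarchy has exactly these thresholds and orders. The smallest one has exactly $\sum_j\ell_j\operatorname{den}(\gamma_j)$ series.
2. The largest order among hierarchies of depth $h$ is exactly $2h-1$.

## 4. Statistical Analysis

### 4.1 Statistical Setting

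As in the analysis of Yang et al. (2026), we now take the pairs $(x_t,y_t)$ to be i.i.d. The tree, $W$ and $A$ are fixed. We let $T\to\infty$ with $p/T\to\gamma$, where $\gamma$ lies in a fixed compact interval of $(0,\infty)$.

**Assumption 1.** The input is a centered Gaussian with $\mathbb E[x_rx_s^\top]=C_{rs}I_p$, where $C$ is fixed and $\operatorname{im}C\supset\operatorname{im}S$.

This includes independent covariates ($C=I$) and coherent ones ($C=SC_bS^\top$ with $C_b\succ0$).

**Assumption 2.** We have $y=f_{\Theta^\star}(x)+\xi$ with $\|\Theta^\star\|_F\le1$. The noise $\xi$ is centered, independent of $x$ and valued in $\operatorname{im}S$. Its covariance is fixed and positive definite on $\operatorname{im}S$.

Let $\mathcal E_T(\lambda)$ be the excess risk $\|\hat f-f_{\Theta^\star}\|_{L^2}^2$ of RVVKRR, averaged over the training noise. We write $a_T\asymp b$ when
$$c\,b\le\liminf a_T\le\limsup a_T\le c'\,b .$$
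The positive constants may depend on the fixed objects above, but not on $\gamma$ or $\lambda$.

### 4.2 Main Results

Both results are proved in Appendix B.

**Theorem 3 (Excess risk).** Under Assumptions 1 and 2, for every $\lambda\in[0,1]$, almost surely,
$$\mathcal E_T(\lambda)\asymp\Psi(\gamma,\lambda):=\sum_{j=1}^J\Big(|\gamma-\gamma_j|+\lambda^{1/(\ell_j+1)}\Big)^{-\ell_j}.$$
If $\lambda=0$ and $\gamma$ is a threshold, this means that $\mathcal E_T(0)\to\infty$.

The ridgeless risk thus has a pole of order $\ell_j$ at each $\gamma_j$ and is finite elsewhere, including at $\gamma=1$. A small ridge lowers the $j$-th peak to height $\lambda^{-\ell_j/(\ell_j+1)}$. No choice of $W$, $A$ or $C$ moves a peak or changes its order.

In contrast, separate ridgeless regressions have bounded risk when $\gamma$ stays away from $1$ (Hastie et al., 2022). Reconciling them by a fixed matrix preserves this. The peaks at the $\gamma_j$ are therefore due to joint fitting.

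The next theorem shows that the first order matters for every estimator, however it is regularized.

**Theorem 4 (Minimax risk).** Under Assumption 1, let the noise be Gaussian with covariance $\sigma^2I$ on $\operatorname{im}S$, independent of $x$, with $0<\sigma\le1$. With constants independent of $\sigma$,
$$\inf_{\hat f}\sup_{\|\Theta^\star\|_F\le1}\mathbb E\|\hat f-f_{\Theta^\star}\|_{L^2}^2\asymp(\gamma-\gamma_1)_++\frac{\sigma^2}{\big(|\gamma-\gamma_1|+\sigma^{2/(\ell_1+1)}\big)^{\ell_1}}.$$
RVVKRR with $\lambda=\sigma^2$ attains this order.

## 5. Examples

**Constant branching.** If all aggregates have $k$ children, then $|N(I)|/|I|=k+\operatorname{comp}(I)/|I|$ is minimized only by $I=\mathcal A$. There is one threshold, $d_b/d$, of order one. Here the parameter count is correct.

**One child fewer at the root.** Let the root have two children and every other aggregate three. Then
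$$3\,\psi_{2/3}(I)=\mathbf 1\{\text{root}\in I\}-\operatorname{comp}(I).$$
The optimal sets are $\emptyset$ and the connected sets containing the root. The only threshold is $2/3$, and its order is the depth $h$. Deleting one branch at the root of a complete ternary tree therefore changes the minimax risk at the threshold from $\sigma$ to $\sigma^{2/(h+1)}$.

**The Traffic hierarchy.** Take levels of sizes $1,2,4,200$ with equal groups, as in the shape of the Traffic benchmark. The top three aggregates give the threshold $4/7$, and the other four give $49/50$. Both have order one. With $24$ lags, counting parameters suggests that $T=25$ is enough. By Theorem 1, the coefficients are identified only from $T=42$ on.

## 6. Conclusion

Placing a diagonal MinT projection inside the kernel replaces the single interpolation threshold of separate regressions by a family determined by the tree. The experiments of Yang et al. (2026) have $p/T$ well below $1/2$, so these effects concern shorter series or richer covariates.

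The rank formula holds for actual lags, whereas the risk bounds are proved only for independent Gaussian inputs. Risk bounds for lagged designs and the treatment of non-diagonal $W$ remain open.

## Appendix A. Proofs for Section 3

### A.1 Optimal Sets

For a set $F$ of nodes, let $\operatorname{rk}F=\dim\operatorname{span}\{s_r:r\in F\}$. Call $v\in F$ *covered* if each leaf of its subtree lies in the subtree of a strict descendant of $v$ that belongs to $F$.

By induction, the vectors of covered nodes are sums of vectors of uncovered nodes. The latter are independent, because each uncovered node has a leaf missed by all its strict descendants in $F$. Hence
$$|F|-\operatorname{rk}F=\#\{v\in F\text{ covered}\},\qquad\text{and so}\qquad \operatorname{rk}N(I)\le|N(I)|-|I|.\tag{2}$$

**Lemma 5.**

1. At $\gamma_j$ there is a smallest optimal set $I_j^-$ and a largest one $I_j^+$. The optimal sets are the unions of $I_j^-$ with a down-set of cells. Moreover, $I_1^-=\emptyset$, $I_j^+=I_{j+1}^-$ and $I_J^+=\mathcal A$.
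2. The $d$ nodes are partitioned into sets $F_\chi$, indexed by the cells of all thresholds, with the following property. When a cell $\chi$ of $\gamma_j$ is added to one optimal set to form another, $N$ increases by $F_\chi$. In particular, $|\chi|=(1-\gamma_j)|F_\chi|$.
3. The cells of a longest chain are all met by one path of aggregates. They are consecutive in some linear extension of $\preceq$.

*Proof.* We have $N(I\cup I')=N(I)\cup N(I')$ and $N(I\cap I')\subset N(I)\cap N(I')$. Hence, for $\gamma<1$,
$$\psi_\gamma(I\cup I')+\psi_\gamma(I\cap I')\ge\psi_\gamma(I)+\psi_\gamma(I').$$
For optimal $I$ and $I'$, equality must hold. So optimal sets are closed under union and intersection, and $N$ preserves both operations on them. Birkhoff's representation of a finite lattice of sets gives the description by down-sets, and the sets $F_\chi$.

Between thresholds, all optimal sets have the same slope $|N(I)|$, hence the same size. Being closed under union, they coincide. This unique set has the largest slope among the optimal sets at the left endpoint, and the smallest at the right endpoint. Since $N(\mathcal A)$ contains all nodes, parts 1 and 2 follow.

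For part 3, note that $\psi_\gamma(I)$ is an additive function of $I$ plus $1-\gamma$ times the number of tree edges inside $I$. Let $I,Y,Y'$ be disjoint, with no edge between $Y$ and $Y'$. If $I$ and $I\cup Y\cup Y'$ are optimal, it follows that $I\cup Y$ and $I\cup Y'$ are optimal too.

Consequently each cell is connected, and a cell is adjacent to every cell it covers in the order $\preceq$. The Hasse diagram is thus a subgraph of a contraction of the tree. A longest chain is a path in it, which proves the first assertion.

No other cell lies between two cells of the chain, since that would create a second path. We may therefore list first the other cells below the top of the chain, then the chain, then the rest. ∎

### A.2 Proof of Theorem 1

By (1), $X$ has the same rank as $\beta\mapsto(\sum_rs_r\langle\beta_r,x_{t,r}\rangle)_t$. Restricting $\beta$ to $N(I)$ and using (2) gives
$$\dim\ker X\ge p|N(I)|-T\operatorname{rk}N(I)\ge T\psi_{p/T}(I).$$
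The minors of this map are polynomials in the leaf values. It therefore suffices to find one coherent sample path whose nullity is $T\nu(p/T)$.

If $p\ge T$, the lag matrix of each leaf can be given rank $T$. Then $\operatorname{rank}X=d_bT$, as required. From now on, let $m=T-p\ge1$.

**Step 1: reduction to polynomials.** Take paths supported on the times $0,\dots,m$, and set $Y_r(z)=\sum_{t=0}^my_{t,r}z^t$. Identify $\mathbb R^k$ with the space $\mathcal P_k$ of polynomials of degree less than $k$. The lag matrix of series $r$ then acts as multiplication by $Y_r$, from $\mathcal P_p$ to $\mathcal P_T$.

For a nonzero polynomial $q$, let $(q)$ be the space of its multiples in $\mathcal P_T$. It has dimension $(T-\deg q)_+$. All our $Y_r$ will have degree $m$. Define
$$K_r=(Y_r)\ \text{ for a leaf},\qquad K_v=(Y_v)+\bigcap_cK_c\ \text{ for an aggregate},$$
where $c$ runs over the children of $v$.

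By induction, $w\in K_r$ exactly when coefficients can be chosen in the subtree of $r$ so that $\sum Y_{r'}\beta_{r'}=w$ along every path from $r$ to a leaf. The kernel of the design corresponds to $w=0$ at the root. Counting its free choices from the root down gives
$$\dim\ker X=\sum_{v\in\mathcal A}\dim\Big((Y_v)\cap\bigcap_cK_c\Big).\tag{3}$$

**Step 2: the expected dimensions.** Put $a_r=m$ at leaves. At aggregates, put
$$b_v=\sum_ca_c,\qquad a_v=\min\{m,(b_v-p)_+\}.$$
We claim that
$$\sum_{v\in\mathcal A}(p-b_v)_+=\max_I\{T|I|-m|N(I)|\}=T\nu(p/T).\tag{4}$$
Let $\pi_r^0$ and $\pi_r^1$ be the largest contributions of the subtree of $r$ to this objective when the parent of $r$ is, respectively, outside and inside $I$. At a leaf they are $0$ and $-m$. If $\pi_c^0-\pi_c^1=a_c$ for the children of $v$, then
$$\pi_v^0=\sum_c\pi_c^0+\max\{p-b_v,0\},\qquad \pi_v^1=\sum_c\pi_c^0+\max\{p-b_v,-m\}.$$
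Thus $\pi_v^0-\pi_v^1=a_v$, and evaluating $\pi^0$ at the root gives (4).

**Step 3: attaining them.** We prove the following statement by induction up the tree.

> Let $Y_r$ have degree $m$ and distinct real roots $\omega_1,\dots,\omega_m$. Let $D$ be any divisor of $Y_r$ of degree $a_r$. Then $Y_r$ has coherent extensions to the subtree of $r$ for which each term of (3) in that subtree equals $(p-b_v)_+$, and $K_r$ is arbitrarily close to $(D)$ among subspaces of dimension $T-a_r$.

This is trivial at a leaf. Let $r$ have $k$ children, and write $b=b_r$. Choose distinct nonzero reals $\alpha_c$ with sum zero, and put
$$Y_c=Y_r/k+\alpha_cg,\qquad\text{where } g\in\mathcal P_m,\quad g(\omega_i)=\varepsilon_i.$$
These polynomials sum to $Y_r$. Fix a sufficiently small $\varepsilon_0>0$. Whenever all $|\varepsilon_i|\le\varepsilon_0$, each $Y_c$ has simple real roots $\omega_{c,i}$, which depend continuously on the $\varepsilon_i$ and lie in disjoint neighborhoods of the $\omega_i$. We have $\omega_{c,i}=\omega_i$ if and only if $\varepsilon_i=0$.

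Let $Z$ index the roots of $D$. Take $\varepsilon_i=\varepsilon$ for $i\in Z$, and $\varepsilon_i=\varepsilon_0$ otherwise. Since $\sum_ca_c\ge|Z|$, there are sets $Z_c\subset\{1,\dots,m\}$ of sizes $a_c$ whose union contains $Z$. Define
$$D_c=\prod_{i\in Z_c}(z-\omega_{c,i}),\qquad q_\varepsilon=\prod_cD_c .$$

For $\varepsilon\ne0$, the polynomials $Y_r$ and $Y_c$ are pairwise coprime, since a common root of two of them would be a root of both $Y_r$ and $g$. Therefore $\bigcap_c(D_c)=(q_\varepsilon)$ has dimension $(T-b)_+$, and $(Y_r)\cap(q_\varepsilon)$ has dimension $(p-b)_+$.

Both dimensions are the least possible for subspaces of the given codimensions. They persist under small perturbations, and the intersections and the sum $(Y_r)+(q_\varepsilon)$ then vary continuously. Apply the induction hypothesis to each pair $(Y_c,D_c)$. This gives the required term of (3) at $r$, with $K_r$ arbitrarily close to $(Y_r)+(q_\varepsilon)$.

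It remains to show that $(Y_r)+(q_\varepsilon)\to(D)$ as $\varepsilon\to0$.

- If $b\le p$, the sum is $\mathcal P_T=(D)$.
- If $b\ge T$, the sum is $(Y_r)=(D)$.
- Otherwise $\deg D=b-p$ and $\gcd(Y_r,q_0)=D$. The least common multiple of $Y_r$ and $q_0$ has degree $m+b-(b-p)=T$, so $(Y_r)\cap(q_0)=0$. Their direct sum lies in $(D)$ and has dimension $p+T-b=\dim(D)$. It therefore equals $(D)$, and continuity of direct sums gives the limit.

The statement at the root, together with (3) and (4), proves the theorem. ∎

### A.3 Proof of Theorem 2

By Lemma 5(2), $|F_\chi|$ is a positive multiple of $\operatorname{den}(\gamma_j)$ for each cell of $\gamma_j$. Hence $d\ge\sum_j\ell_j\operatorname{den}(\gamma_j)$.

For the construction, write $1/(1-\gamma_j)=u_j/w_j>2$ in lowest terms, so that $u_j=\operatorname{den}(\gamma_j)$. Let $\varphi$ be the convex piecewise linear function with $\varphi(0)=0$ and slopes $u_j/w_j$ on successive intervals of lengths $\ell_jw_j$.

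Take a path of aggregates $v_1,\dots,v_n$ starting at the root, with $n=\sum_j\ell_jw_j$. Attach leaves so that
$$k_{v_i}=\lceil\varphi(i)\rceil-\lceil\varphi(i-1)\rceil-\mathbf 1\{i=1\}\ge2 .$$
The initial segment of length $i$ has $|N|=\lceil\varphi(i)\rceil$. A segment $\{v_{i+1},\dots,v_{i'}\}$ with $i\ge1$ has
$$|N|=1+\lceil\varphi(i')\rceil-\lceil\varphi(i)\rceil>\varphi(i')-\varphi(i).$$
Summing over components and using convexity, we get $|N(I)|\ge\varphi(|I|)$. Equality holds exactly for the initial segments with $\varphi(|I|)\in\mathbb Z$.

These segments include those ending at the endpoints of the linear pieces, so the thresholds are the $\gamma_j$. The optimal sets at $\gamma_j$ are $\ell_j+1$ nested segments, so the order is $\ell_j$. Finally, $d=\varphi(n)=\sum_j\ell_ju_j$.

For part 2, a path of aggregates has at most $2h-1$ nodes, so Lemma 5(3) gives $\ell_j\le2h-1$. For equality, root a path of $2h-1$ aggregates at its middle. Attach leaves so that one end $v$ has two children and every other aggregate has three. Then $3\psi_{2/3}(I)=\mathbf 1\{v\in I\}-\operatorname{comp}(I)$, and the cells of $2/3$ form a chain of length $2h-1$. ∎

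## Appendix B. Excess-Risk Bounds and Proofs

**Notation.** For a finite tuple $B=(B_a)$ of real $n_0\times d_0$ matrices, write
$$BU=\sum_aB_aU,\qquad \mathcal T(Q)=\sum_aB_aQB_a^\top,\qquad \mathcal T^*(M)=\sum_aB_a^\top MB_a,$$
where $U$ is a subspace of $\mathbb R^{d_0}$. Let $X_B=T^{-1/2}\sum_aB_a\otimes Z_a$, with independent standard Gaussian $T\times p$ matrices $Z_a$. Almost surely, $\|X_B\|$ is eventually bounded by a constant.

The *ratio* of $B$ is $\gamma_0=n_0/d_0$. We use three further terms.

- Tuples $(LB_aR)$ with $L$ and $R$ invertible are *equivalent* to $B$.
- $B$ is *stable* if $B\mathbb R^{d_0}=\mathbb R^{n_0}$ and $\dim BU>\gamma_0\dim U$ for every nonzero proper subspace $U$.
- $B$ is *$\delta$-balanced* if $\mathcal T^*(I)$ and $\gamma_0\mathcal T(I)$ are both within $\delta$ of the identity in operator norm. It is *balanced* if this holds with $\delta=0$.

Taking orthogonal complements shows that stability is preserved by transposition.

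### B.1 Structure of the Design

Write $C=\sum_ac_ac_a^\top$, and set $B_a=S^\top\operatorname{diag}(c_a)$ in this subsection. By (1), the design $X$ has the law of $X_{B'}$ for a fixed tuple $B'$ equivalent to $B$.

The next lemma is the reason why coherence of the covariates does not move the peaks. Its partial sums are modeled on Maxwell's reciprocal diagrams for stressed frameworks.

**Lemma 6.** For $\gamma\in(1/2,1)$, the maximum of $\gamma\dim U-\dim BU$ over subspaces $U\subset\mathbb R^d$ is $\nu(\gamma)$. The maximizers are exactly the coordinate subspaces $\mathbb R^{N(I)}$ with $I$ optimal.

*Proof.* Since $\operatorname{im}C$ contains a vector with no zero entry, $B\mathbb R^F=\operatorname{span}\{s_r:r\in F\}$. By (2), the maximum is at least $\nu(\gamma)$.

Let $U$ be a maximizer. Let $\bar s_r$ be the class of $s_r$ modulo $BU$, and put $F=\{r:\bar s_r=0\}$. By maximality, $\mathbb R^F\subset U$. The columns of $S$ lie in $\operatorname{im}C$, so every $u\in U$ satisfies
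$$z_i(u)=0\ \text{ at each leaf } i,\qquad\text{where}\quad z_v(u)=\sum_{r\text{ on the path from the root to }v}u_r\bar s_r .\tag{5}$$

Suppose that $U\ne\mathbb R^F$, and take a nonzero $u\in U$ vanishing on $F$. A topmost node $v$ of its support has $z_v\ne0$. We may therefore choose a support node $v$ with $z_v\ne0$ and no such node below it.

By (5), every path from $v$ to a leaf meets the support again. The first nodes met, $r_1,\dots,r_k$, partition the leaves below $v$, and $k\ge2$. By the choice of $v$ we have $z_{r_i}=0$, that is, $u_{r_i}\bar s_{r_i}=-z_v$. Hence the $\bar s_{r_i}$ and their sum $\bar s_v$ lie on one line.

Let $H=\{v,r_1,\dots,r_k\}$. Adding $\mathbb R^H$ to $U$ raises $\dim BU$ by at most one. By (5), an element of $U\cap\mathbb R^H$ is determined by its coordinate at $v$. So $\dim U$ rises by at least $k\ge2$. This contradicts maximality, because $2\gamma>1$.

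Thus $U=\mathbb R^F$. Let $I$ be the set of covered nodes of $F$. The vector of any child of a covered node lies in $BU$, so $N(I)\subset F$. By (2), the value of $U$ is $|I|-(1-\gamma)|F|\le\psi_\gamma(I)$. Hence $I$ is optimal and $F=N(I)$. The converse follows from (2). ∎

Order the cells by threshold, and within a threshold by any linear extension of $\preceq$. The sets $F_\chi$ define a flag of subspaces $U_i$ of $\mathbb R^d$, and hence a flag $BU_i$ of $\mathbb R^{d_b}$. In adapted bases, $B$ is block upper triangular.

By Lemma 6, the diagonal block of a cell of $\gamma_j$ has ratio $\gamma_j$. It is stable, because no maximizer lies strictly between two consecutive members of the flag. Let $B^{(j)}$ be the larger diagonal block formed by all the cells of $\gamma_j$.

Say that a tuple has *type* $(\gamma_0,\ell)$ if it is equivalent to a block upper triangular tuple of each of the following two kinds.

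- **(a)** There are $\ell$ diagonal blocks, each a direct sum of stable tuples of ratio $\gamma_0$.
- **(b)** All diagonal blocks are stable of ratio $\gamma_0$, and among some $\ell$ consecutive blocks no neighboring pair splits. The pair $(i,i+1)$ *splits* if there are $E,E'$ with $B_a^{i,i+1}=B_a^{ii}E+E'B_a^{i+1,i+1}$ for all $a$.

Transposition turns type $(\gamma_0,\ell)$ into type $(1/\gamma_0,\ell)$.

**Lemma 7.** The tuple $B^{(j)}$ has type $(\gamma_j,\ell_j)$.

*Proof.* For (a), group the cells by their height in the order $\preceq$. Each cell can be added on its own to the union of the lower groups. Modulo the image of that union, the cells of one group have images of dimensions $\gamma_j|F_\chi|$. The sum of these images has dimension $\gamma_j\sum|F_\chi|$, so it is direct.

For (b), make a longest chain consecutive, using Lemma 5(3). Suppose that neighbors $\chi\prec\chi'$ of the chain split, and let $U_0$ be the preceding member of the flag. Then $U_0\oplus\{(-Eu,u)\}$ is mapped into $BU_0\oplus\{(E'w,w)\}$, so it is a maximizer in Lemma 6. It is therefore a coordinate subspace, necessarily $U_0\oplus\mathbb R^{F_{\chi'}}$. This gives an optimal set containing $\chi'$ but not $\chi$, a contradiction. ∎

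### B.2 Auxiliary Results

The next three lemmas use standard methods. We include proofs for the real rectangular case. The first is operator scaling (Gurvits, 2004), with a determinant argument from Bennett et al. (2008).

**Lemma 8.** A stable tuple $B$ is equivalent to a balanced one. Moreover, there is $\delta_0>0$ such that the invertible $L,R$ for which $(LB_aR)$ is $\delta_0$-balanced have uniformly bounded condition numbers.

*Proof.* We minimize $\det\mathcal T(H)$ over $H\succ0$ with $\det H=1$. Consider a sequence whose condition numbers tend to infinity, with eigenvalues $h_1\ge\dots\ge h_{d_0}$. Pass to a subsequence whose eigenbases converge to $(e_i)$, and put $m_i=\dim B\operatorname{span}(e_1,\dots,e_i)$.

There is a basis of $\mathbb R^{n_0}$ containing $m_i-m_{i-1}$ vectors of the form $B_ae_i$ for each $i$. The Cauchy–Binet formula and stability give
$$\det\mathcal T(H)\gtrsim\prod_ih_i^{m_i-m_{i-1}}=\prod_{i<d_0}(h_i/h_{i+1})^{m_i-\gamma_0i}\to\infty .$$
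So a minimizer exists, and it satisfies $\mathcal T^*(\mathcal T(H)^{-1})=\gamma_0H^{-1}$. The matrices $R=H^{1/2}$ and $L=(\gamma_0\mathcal T(H))^{-1/2}$ balance $B$.

If the second assertion fails, there are $\delta_k$-balanced tuples $(L_kB_aR_k)$ with $\delta_k\to0$, $\|R_k\|=1$ and diverging condition numbers. Balancedness makes $L_k^{-1}$ bounded. A subsequential limit gives $G\tilde B_a=B_aR$, where $\tilde B$ is balanced, $G=\lim L_k^{-1}$ and $R\ne0$.

A balanced tuple satisfies $\dim\tilde BY\ge\gamma_0\dim Y$ for every subspace $Y$. Indeed, with $\Pi$ denoting orthogonal projections,
$$\dim Y=\sum_a\|\tilde B_a\Pi_Y\|_F^2\le\sum_a\|\Pi_{\tilde BY}\tilde B_a\|_F^2=\dim(\tilde BY)/\gamma_0 .$$
Since $\tilde B\ker R\subset\ker G$, we get $\dim B(\operatorname{im}R)\le\operatorname{rank}G\le\gamma_0\operatorname{rank}R$. Stability forces $R$ and $G$ to be invertible, a contradiction. ∎

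**Lemma 9.** Let $B$ be stable and $\eta>0$. There is $c>0$ such that, if $|\gamma-\gamma_0|\ge\eta$, then almost surely all $\min(n_0T,d_0p)$ singular values of $X_B$ are eventually at least $c$.

*Proof.* By transposition and Lemma 8, assume that $\gamma\le\gamma_0-\eta$ and that $B$ is balanced. For $H\succeq0$, the eigenvalues of $\gamma_0\mathcal T(H)$ are obtained from those of $H$ by a nonnegative matrix with row sums $1$ and column sums $\gamma_0$. Concavity of the logarithm gives
$$\det(I+\gamma_0\mathcal T(H))\ge\det(I+H)^{\gamma_0}.$$

Let $K$ be an eventual bound on $\|X_B\|$, and fix $\tau\in(0,1)$. Divide $\{H\succeq0:\operatorname{tr}H=1\}$ into finitely many pieces of diameter at most $\tau^2/2$. Take $H_0$ in one piece, and set $D=\det(I+H_0/\tau^2)\ge\tau^{-2}$.

The matrices $\Theta\in\mathbb R^{d_0\times p}$ with $H=\Theta\Theta^\top$ in this piece satisfy $\|(\tau^2I+H_0)^{-1/2}\Theta\|_F\le\sqrt{d_0}$. By comparing volumes, a maximal $\tau$-separated subset of them has at most $(2\sqrt{d_0}+1)^{d_0p}D^{p/2}$ points.

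For each point, $X_B\Theta$ consists of $T$ independent $\mathcal N(0,\mathcal T(H)/T)$ vectors. Chernoff's bound gives
$$\mathbb P\big(\|X_B\Theta\|\le(K+1)\tau\big)\le e^{\gamma_0T(K+1)^2/2}\det\big(I+\gamma_0\mathcal T(H)/\tau^2\big)^{-T/2}\le K_1^TD^{-\gamma_0T/2}.$$
For large $T$, the union bound over the piece is at most $(K_2\tau^{\eta/2})^T$, with $K_2$ independent of $\tau$. Choose $\tau$ small and apply Borel–Cantelli. Approximating by the separated subsets then gives $\|X_B\Theta\|\ge\tau$ on the whole unit sphere. ∎

For $\lambda>0$, let $\mathsf Q=\lambda(X_B^\top X_B+\lambda)^{-1}$ and $\mathsf M=\lambda(X_BX_B^\top+\lambda)^{-1}$. Let $Q_T$ and $M_T$ be their normalized partial traces over $\mathbb R^p$ and $\mathbb R^T$. Their limits solve a matrix Dyson equation (compare Helton et al., 2007).

**Lemma 10.** For any tuple $B$, the pair $(Q_T,M_T)$ converges almost surely to the unique positive definite solution of
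$$Q^{-1}=I+\mathcal T^*(M)/\lambda,\qquad M^{-1}=I+\gamma\mathcal T(Q)/\lambda.\tag{6}$$

*Proof.* Put $\mathsf F=X_B(X_B^\top X_B+\lambda)^{-1}$, and let $X'$ be an independent copy of $X_B$. Gaussian integration by parts gives
$$I-\mathbb E\mathsf Q=\mathbb E[X_B^\top\mathsf F]=\mathbb E\big[\lambda^{-1}X'^\top\mathsf MX'\mathsf Q-X'^\top\mathsf FX'^\top\mathsf F\big].$$
Averaging over $X'$ turns $X'^\top\mathsf MX'$ into $\mathcal T^*(M_T)\otimes I_p$. It makes the last term $O(1/T)$, because $\mathbb E[Z^\top YZ^\top]=Y^\top$ for any $T\times p$ matrix $Y$.

The entries of $Q_T$ and $M_T$ are $O(1/T)$-Lipschitz functions of the Gaussian entries, so they concentrate almost surely. Every limit point thus satisfies the first equation, and by symmetry the second.

Eliminating $M$ gives $Q=\Phi(Q)$, where $\Phi$ is increasing and $\Phi(sQ)\prec s\Phi(Q)$ for $s>1$. For two solutions, the least $s$ with $Q\preceq sQ'$ therefore cannot exceed $1$. This proves uniqueness. ∎

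### B.3 The Estimate Near a Threshold

**Proposition 11.** Let $B$ have type $(\gamma_0,\ell)$. Uniformly for $\gamma\in[\gamma_0/2,\gamma_0]$ and $\lambda\in(0,1]$, the solution of (6) satisfies
$$q:=\operatorname{tr}Q\asymp\lambda\Delta^{-\ell},\qquad\text{where}\quad \Delta=e+\omega,\quad e=1-\gamma/\gamma_0,\quad \omega=\lambda^{1/(\ell+1)}.$$

*Proof.* By Lemma 10, $q$ is the limit of $p^{-1}\sum_k\lambda/(\varsigma_k^2+\lambda)$, summed over the singular values $\varsigma_k$ of $X_B$. Passing to a fixed equivalent tuple changes $q$ by a bounded factor.

**Upper bound.** Use form (a). By Lemma 8, we may take the block diagonal part $B^0$ to be balanced. For small $t>0$, multiply block $(i,k)$ by $t^{k-i}$. The result is $B^0+E$ with $\|E\|\lesssim t$.

Project $E$ orthogonally onto the linear space of tuples $(\xi B_a^0+B_a^0\zeta)$. This gives $E_a=\xi B_a^0+B_a^0\zeta+E_a^\perp$, with $\xi,\zeta=O(t)$ and
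$$\sum_aE_a^\perp(B_a^0)^\top=0,\qquad\sum_a(B_a^0)^\top E_a^\perp=0 .$$
Consequently,
$$B'=(I-\xi)(B^0+E)(I-\zeta)=B^0+E^\perp+O(t^2)$$
is $\delta$-balanced with $\delta\lesssim t^2$. Take $t^2=c\Delta$, with $c$ so small that $\delta\le\Delta/8$.

Each singular value of $X_{B'}$ is at most $O(t^{1-\ell})$ times the corresponding one of $X_B$. Thus $q\le d_0x$, where $x=\|Q'\|$ and $Q'$ solves (6) for $B'$ at some $\lambda'\asymp\lambda\Delta^{1-\ell}$. Those equations give
$$\frac1x\ge1+\frac{1-\delta}{\lambda'+(1-e)(1+\delta)x},$$
and hence
$$\frac{\lambda'}x\ge\frac{1-\delta}{1-x}-(1-e)(1+\delta)\ge e+\frac x2-2\delta .$$
If $e>\omega$ or $x>2\omega$, the right side is at least $\Delta/4$, so $x\lesssim\lambda\Delta^{-\ell}$. Otherwise $\Delta\le2\omega$ and $x\le2\omega=2\lambda\omega^{-\ell}$, which gives the same bound.

**Lower bound.** Use form (b). Factor $M=L^\top L$ and $Q=RR^\top$ with $L$ and $R$ upper triangular. Set $\tilde B_a=\lambda^{-1/2}LB_aR$. Then (6) becomes
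$$\sum_a\tilde B_a^\top\tilde B_a=I-R^\top R,\qquad\gamma\sum_a\tilde B_a\tilde B_a^\top=I-LL^\top.\tag{7}$$
Taking traces and using the upper bound, we find
$$\mu:=\operatorname{tr}M=(\gamma_0-\gamma)d_0+\gamma q\lesssim\Delta .$$
It therefore suffices to prove that $q\mu^\ell\gtrsim\lambda$. Since (6) gives $q\gtrsim\lambda$, we may assume that $\mu$ is below a small constant.

In (7), compare the traces over the first $i$ block rows and the first $i$ block columns. By triangularity,
$$\gamma\sum_a\sum_{k\le i<k'}\|\tilde B_a^{kk'}\|_F^2\le(\gamma_0-\gamma)d_0+\gamma q=\mu .$$
So all off-diagonal blocks are $O(\sqrt\mu)$, and all diagonal blocks are $O(\mu)$-balanced. By Lemma 8, the $L_{ii}$ and $R_{ii}$ have bounded condition numbers. Their norms $l_i$ and $r_i$ then satisfy $l_ir_i\asymp\sqrt\lambda$.

For suitable matrices $E$ and $E'$,
$$\sqrt\lambda\,\tilde B_a^{i,i+1}=L_{ii}\big(B_a^{i,i+1}-B_a^{ii}E-E'B_a^{i+1,i+1}\big)R_{i+1,i+1}.$$
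If the pair does not split, the tuple in parentheses has norm bounded below, uniformly in $E$ and $E'$. Then $l_ir_{i+1}\lesssim\sqrt{\lambda\mu}$, and so $r_{i+1}^2\lesssim\mu r_i^2$.

Apply this along the $\ell$ consecutive blocks, from $i$ to $i'=i+\ell-1$. Since $l_{i'}^2\le\mu$ and $r_i^2\le q$,
$$\lambda\asymp l_{i'}^2r_{i'}^2\lesssim\mu\cdot\mu^{\ell-1}r_i^2\le\mu^\ell q .\qquad∎$$

### B.4 Proof of Theorem 3

For a matrix $Y$, sum over its $\min(\text{rows},\text{columns})$ singular values to define
$$u_\lambda(Y)=\frac1T\sum_k\frac{\lambda}{\varsigma_k^2+\lambda},\qquad v_\lambda(Y)=\partial_\lambda u_\lambda(Y)=\frac1T\sum_k\frac{\varsigma_k^2}{(\varsigma_k^2+\lambda)^2}.$$
Zero singular values are omitted from $v_0$. Both quantities are invariant under transposition. Both change by bounded factors when $Y$ is multiplied by bounded matrices with bounded inverses.

**Reduction to $v_\lambda$.** Lemma 6, applied at a point of $(1/2,\gamma_1)$, shows that the $B_a$ have no common kernel. Thus $\|f_\Theta\|_{L^2}^2$ is comparable to $\|\Theta\|_F^2$, uniformly in $p$. The squared bias of RVVKRR is therefore $O(1)$, and its variance is comparable to $v_\lambda(X)$. Since $\Psi\gtrsim1$, it suffices to prove that $v_\lambda(X)\asymp\Psi$.

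**The critical block.** Let $\lambda>0$, and let $\gamma$ lie in a small fixed neighborhood of $\gamma_j$. Put $X_j=X_{B^{(j)}}$ and $\Delta_j=|\gamma-\gamma_j|+\lambda^{1/(\ell_j+1)}$. Apply Lemma 7 and Proposition 11, after transposing if $\gamma>\gamma_j$. This gives $u_\lambda(X_j)\asymp\lambda\Delta_j^{-\ell_j}$.

For a large constant $K$ and $\lambda\le1/K$, this estimate implies that eventually $u_{K\lambda}\ge2u_\lambda$. By concavity in $\lambda$,
$$\frac{u_{K\lambda}-u_\lambda}{K\lambda}\le v_\lambda\le\frac{u_\lambda}\lambda .$$
Hence $v_\lambda(X_j)\asymp\Delta_j^{-\ell_j}$. The same holds for $\lambda\in[1/K,1]$, where $K^{-2}v_{1/K}\le v_\lambda\le v_{1/K}$.

**The other blocks.** In the bases of Section B.1, the design is
$$\begin{pmatrix}X_-&*&*\\0&X_j&*\\0&0&X_+\end{pmatrix},$$
where $X_-$ and $X_+$ collect the smaller and the larger thresholds. By Lemma 9 and back substitution, $X_-$ has a bounded right inverse and $X_+$ has a bounded left inverse.

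Column and row operations, bounded and with bounded inverses, therefore remove the starred blocks. The blocks $X_\pm$ contribute $O(1)$ to $v_\lambda$, so $v_\lambda(X)\asymp\Delta_j^{-\ell_j}\asymp\Psi$.

Outside the neighborhoods of the thresholds, the same reduction applies with no middle block. The nonzero singular values are then bounded above and below, and their number is of order $T$. Thus $v_\lambda(X)\asymp1\asymp\Psi$.

**The ridgeless case.** We always have $v_0\ge v_\lambda$. If $\gamma$ is not a threshold, the reduction with no middle block bounds the nonzero singular values below by some $c_\gamma>0$. Then $v_0\le4v_\lambda$ for $\lambda\le c_\gamma^2$. Letting $\lambda\downarrow0$ in the uniform bounds proves the remaining claims. ∎

### B.5 Proof of Theorem 4

Let $\mathsf Q$ and $Q_T$ now refer to $X$. For a matrix $Y$, the quantity $T^{-1}\operatorname{tr}[\lambda(Y^\top Y+\lambda)^{-1}]$ equals $u_\lambda(Y)+(\text{columns}-\text{rows})_+/T$. It is additive over diagonal blocks, and it changes by bounded factors under the operations of Section B.4. That reduction gives
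$$\operatorname{tr}Q_T(\lambda)\asymp(\gamma-\gamma_1)_++\lambda\Psi(\gamma,\lambda)\asymp(\gamma-\gamma_1)_++\lambda\Delta_1^{-\ell_1}.\tag{8}$$
For the second comparison, take $j\ge2$. Near $\gamma_j$ we have $\lambda\Delta_j^{-\ell_j}\le1\lesssim\gamma-\gamma_1$, and elsewhere this term is $O(\lambda)$. By bounded convergence, (8) also holds in expectation.

**Upper bound.** Take $\lambda=\sigma^2$, and view $\Theta^\star$ as a vector. Rotation invariance gives $\mathbb E\mathsf Q=\mathbb EQ_T\otimes I_p$. Since $\mathsf Q^2\preceq\mathsf Q$,
$$\mathbb E\|\hat\Theta-\Theta^\star\|_F^2=\mathbb E\|\mathsf Q\Theta^\star\|^2+\sigma^2\,\mathbb Ev_\lambda(X)\le(1+p/T)\,\mathbb E\operatorname{tr}Q_T(\sigma^2).$$

**Lower bound.** Give $\Theta^\star$ independent $\mathcal N(0,1/(2dp))$ entries. The posterior covariance is $(2dp)^{-1}\mathsf Q(\lambda')$, where $\lambda'=2dp\sigma^2/T$ is comparable to $\sigma^2$. The Bayes risk in Frobenius norm is therefore
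$$\frac{\mathbb E\operatorname{tr}Q_T(\lambda')}{2d}\gtrsim\mathbb E\operatorname{tr}Q_T(\sigma^2).$$

Any estimator can be projected in $L^2$ onto the convex set $\{f_\Theta:\|\Theta\|_F\le1\}$ without increasing its risk on that set. For a projected estimator, the event $\|\Theta^\star\|_F>1$ contributes an exponentially small amount to the Bayes risk. The minimax risk is thus at least a constant times $\mathbb E\operatorname{tr}Q_T(\sigma^2)$, up to $o(1)$. Together with (8), this proves the theorem. ∎
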